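# Graph Minors Determine When Rényi Entropy Controls the Cost of Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian semi-supervised classification, the query budget known to suffice for recovering all labels is exponential in the Rényi entropy $H_\alpha$ of the posterior. We determine when this exponential cost can occur. Let the posterior factorize on a graph, with arbitrary factors and any finite alphabet, and put $V=1+H_\alpha$ with $0<\alpha<1$. We prove that uncertainty sampling with budget $M$ errs with probability $O(V^{1/\alpha}M^{1-1/\alpha})$ once $M/V$ exceeds a threshold set by the graph. This rate is optimal even for independent labels. For every graph, the threshold is its fractional Hadwiger number, up to logarithmic factors. It follows that the worst-case budget on a class of graphs is polynomial in $H_\alpha$ if the treewidth is bounded, and is otherwise exponential, already for Ising models. For bounded treewidth, we also show that uncertainty sampling matches the error of the optimal policy within a constant factor, using polylogarithmically more queries.

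## I. Introduction

When labels are expensive, a learner first extracts what it can from unlabeled data and then buys the labels that it still needs. The first step produces a posterior distribution on labelings, and it is natural to expect its entropy to set the price of the second. A label query, however, reads only one coordinate. If exactly one of $N$ items is positive, the entropy is $\log N$, yet finding that item takes order $N$ queries.

Jamali, Tulino, Llorca and Erkip [1] derived the optimal query policy for a general Bayesian model and bounded its performance by Rényi entropies. With $M$ queries and label set $\mathcal L$, they showed that the probability of correct classification lies between the masses of the $M+1$ and the $|\mathcal L|^M$ most likely labelings. The budgets corresponding to these two bounds are exponentially far apart. This leaves open for which models a small entropy guarantees a small budget.

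Other related work falls into two groups: (i) bounds for general hypothesis classes, and (ii) policies for graph models. In (i), the cost of exact identification is at most of the order of the extended teaching dimension times the logarithm of the number of hypotheses [2]. The greedy policy is also within a factor $O(\log(1/p_{\min}))$ of the optimal expected cost, where $p_{\min}$ is the smallest prior mass [3]. Both bounds are vacuous when every labeling has positive probability. The closest precedent for our results is the theorem of Linial and Saks [4] that the counting bound is tight, up to a constant, for identifying an ideal of a poset. In (ii), optimal plans for additive rewards can be computed on chains and are intractable on polytrees [5]. There are also guarantees in terms of the cut of the true labeling [6], [7], and heuristics for binary Markov random fields [8]. To our knowledge, no bound polynomial in the Rényi entropy was known for general graphical models, even on trees.

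In this work, we settle the question in terms of the graph on which the posterior factorizes. We provide (i) a bound on the cost-performance tradeoff that is polynomial in the Rényi entropy and has the optimal exponents (Theorem 3), (ii) a converse for every graph, which identifies the fractional Hadwiger number as the price of dependence and gives a dichotomy (Theorem 4 and Corollary 1), and (iii) a direct comparison of uncertainty sampling with the optimal policy of [1] (Theorem 1).

## II. Bayesian Classification Setup

Let $\mathcal N$ be a set of $N$ items with random labels $\mathbf L\in\mathcal L^{\mathcal N}$, where $2\le|\mathcal L|<\infty$. We fix the observation $\mathbf e$ and write $f(\boldsymbol\ell)$ for the posterior $f(\boldsymbol\ell|\mathbf e)$. We assume that $f$ *factorizes* on a graph $G=(\mathcal N,\mathcal E)$, that is,
$$f(\boldsymbol\ell)=\prod_{Q}\psi_Q(\boldsymbol\ell_Q),\tag{1}$$
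where $Q$ ranges over the cliques of $G$ and $\psi_Q\ge0$. The factors are otherwise arbitrary, and they may vanish. The treewidth of $G$ is denoted by $w$.

For a hidden Markov model $G$ is a path, and for image segmentation it is typically a grid. If independent labels are observed through independent noisy measurements of given pairs or tuples, $G$ joins the items that share a measurement.

A policy queries at most $M$ labels, one at a time, and then outputs the maximum-a-posteriori (MAP) labeling. We write $P_c$ for the probability that all $N$ labels are correct, and $M^*(\epsilon)$ for the least budget with which some policy has $P_c\ge1-\epsilon$. Optimal policies may be taken to be deterministic.

Logarithms are natural, and $h$ is the binary entropy function. The symbols $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences.

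## III. Near-Optimal Active Learning Policy

Let $f_t$ be the posterior after $t$ queries. It still has the form (1), since an answer adds a factor on a single item.

**Definition 1.** The *uncertainty* of item $n$ is $1-\max_{l}f_t(L_n=l)$. *Uncertainty sampling* [9] queries an item $n_t$ of largest uncertainty. We denote this uncertainty by $\theta_t$, the vector of most likely individual labels by $\mathbf z_t$, and the first time at which $\theta_t\le\eta$ by $T(\eta)$. Ties are broken by any fixed rule.

The optimal policy of [1] looks ahead through all remaining queries. On graphs of small treewidth, this gains little.

**Theorem 1.** Suppose that some policy with budget $M\ge1$ has $P_c\ge1-\epsilon$, where $0<\epsilon<1/8$. Then uncertainty sampling has $P_c\ge1-8\epsilon$ with budget
$$C(w+1)\,M\log^4(N|\mathcal L|/\epsilon).$$

*Proof:* See Appendix A. ∎

**Remark 1.** For fixed $w$, the junction tree algorithm computes the marginals of $f_t$ in polynomial time. The same holds for the Rényi entropies used below.

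## IV. Information-Theoretic Bounds

For $\alpha\in(0,1)$, the Rényi entropy of the posterior is
$$H_\alpha=H_\alpha(f)=\frac1{1-\alpha}\log\sum_{\boldsymbol\ell}f(\boldsymbol\ell)^\alpha .$$
Let $H_0$ be the logarithm of the size of the support, and let $H$ be the Shannon entropy. Then $H\le H_\alpha\le H_0$. Throughout, $V=1+H_\alpha$.

Every labeling outside the $M+1$ most likely ones has $f(\boldsymbol\ell)^\alpha\le e^{(1-\alpha)H_\alpha}/(M+1)$. The achievability bound of [1] therefore gives, for the optimal policy,
$$1-P_c\le\left(\frac{e^{H_\alpha}}{M+1}\right)^{(1-\alpha)/\alpha}.\tag{2}$$
Our aim is to remove the exponential from (2).

### A. The Touching Number

Two nonempty sets of items *touch* if they intersect or are joined by an edge. A *packing* is a finite nonempty family of connected sets $B_a$, with repetitions allowed, carrying weights $y_a>0$. Its *load* is $\max_n\sum_{a:\,n\in B_a}y_a$. We write $a\sim b$ if $B_a$ and $B_b$ touch, so in particular $a\sim a$.

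**Definition 2 ([10], [11]).** The *fractional Hadwiger number* $\mathrm{had}_f$ of $G$ is the supremum of $\sum_a y_a$ over packings of load at most one whose sets touch pairwise.

With unit weights, this is the order of the largest complete minor. Our proofs use a variant that does not require all pairs to touch.

**Definition 3.** The *touching number* $\tau$ of $G$ is the supremum of $\min_a\sum_{b\sim a}y_b$ over packings of load at most one. We put $\Lambda=\log(2\tau\log 3N)$.

**Proposition 1.** For every graph,
$$\mathrm{had}_f\le\tau\le\min\left\{w+1,\ \sqrt{N+2|\mathcal E|},\ C\sqrt\Lambda\,\mathrm{had}_f\right\}.$$

*Proof:* See Appendix B. ∎

### B. MAP Classification

In the example of a single positive item, each label is almost certain while the labeling is not. The next theorem shows that $\tau$ limits this effect.

**Theorem 2.**

(a) Let $\alpha\in(0,1)$ and $\theta\in(0,1]$, and put $K=K(\theta)=\max\{\tau,e\theta^{-\alpha}\}$. If every item has uncertainty at most $\theta$, then
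$$1-\max_{\boldsymbol\ell}f(\boldsymbol\ell)\le2K\theta H_\alpha,\qquad H\le\frac{2K\theta\log(e/\theta)}{\log(K\theta^\alpha)}\,H_\alpha.\tag{3}$$

(b) If $f$ is uniform on at least two labelings, then some item has uncertainty at least $1/(\tau+1)$.

*Proof:* See Appendix C. ∎

**Remark 2.** Part (b) is a counterpart, for graphical models, of the central element theorem of [4]. It holds with equality on the complete graph when $f$ is uniform on the binary vectors with at most one nonzero entry.

### C. Active Learning Cost-Performance Tradeoff

We now state the main result.

**Theorem 3.** Let $\alpha\in(0,1)$.

(a) For every $\eta\in(0,1]$, uncertainty sampling satisfies
$$\mathbb E[T(\eta)]\le\frac{33}{\alpha}\,H_\alpha\left(\tau\log\log(16\tau)+\eta^{-\alpha}\right).\tag{4}$$
If it stops at time $T(\eta)$, then $1-P_c\le2H_\alpha\max\{\tau\eta,\ e\eta^{1-\alpha}\}$.

(b) With any fixed budget $M\ge C_\alpha V\tau\log^3(2\tau)$, uncertainty sampling satisfies
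$$1-P_c\le C_\alpha V\left(\frac VM\right)^{(1-\alpha)/\alpha}.\tag{5}$$
Moreover, the most likely label of each individual item is wrong with probability at most $C_\alpha(V/M)^{1/\alpha}$.

(c) Without error, $M^*(0)\le(\tau+1)H_0$.

*Proof:* See Appendix D. ∎

**Remark 3.** The right-hand side of (5) does not involve the graph, the number of items or the alphabet. The graph only determines the budget from which (5) holds. The policy does not depend on $\alpha$, so the bound can be optimized over it.

**Remark 4.** Adaptivity is essential. A uniformly placed threshold on a path has $\tau\le2$ and $H_\alpha=\log(N+1)$. Any $M$ queries chosen in one batch give $P_c\le(M+1)/(N+1)$.

The next theorem shows that the rate in Theorem 3 is optimal, and that its dependence on the graph is optimal up to logarithmic factors.

**Theorem 4.**

(a) Let $\alpha\in(0,1)$ and $1\le U\le M$. There are $2M$ independent binary labels with $H_\alpha\le U$ for which every policy with budget $M$ has
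$$1-P_c\ge c_\alpha\min\left\{1,\ U(U/M)^{(1-\alpha)/\alpha}\right\}$$
and misclassifies some fixed item with probability at least $c_\alpha(U/M)^{1/\alpha}$.

(b) Let $G$ be any graph and let $k\ge1$. The disjoint union of $k$ copies of $G$, which also has touching number $\tau$, carries a posterior with $|\mathcal L|\le C\log 3N$ such that
$$k\log2\le H_0\le Ck\Lambda\qquad\text{and}\qquad M^*(1/6)\ge c\,\tau H_0/\Lambda^{3/2}.$$

*Proof:* See Appendix E. ∎

Theorem 3(c) and Theorem 4(b) with $k=1$ give, for every graph,
$$\frac{c\,\mathrm{had}_f}{\Lambda^{3/2}}\ \le\ \sup\frac{M^*(0)}{H_0}\ \le\ C\sqrt\Lambda\,\mathrm{had}_f ,\tag{6}$$
where the supremum is over all alphabets and all posteriors on $G$ with $H_0>0$. Since $H_\alpha\le H_0$, Theorem 4(b) applies to every order $\alpha$. For classes of graphs, only two behaviors are possible.

**Corollary 1.** Fix $\alpha\in(0,1)$ and a class $\mathcal G$ of graphs.

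(a) If $\mathcal G$ has bounded treewidth, then every posterior on a graph in $\mathcal G$ has $M^*(\epsilon)=O\big((V/\epsilon^\alpha)^{1/(1-\alpha)}\big)$. The constant depends only on $\alpha$ and $\mathcal G$.

(b) Otherwise, the graphs in $\mathcal G$ carry strictly positive binary pairwise (Ising) posteriors with arbitrarily large $H_\alpha$ and $M^*(1/2)\ge e^{H_\alpha}/5$.

*Proof:* See Appendix F. ∎

In case (b), the budget given by (2) for error $1/2$ is thus optimal up to a constant factor.

## V. Examples

For hidden Markov models and other tree models, $\tau\le2$. Taking $\alpha=1/2$ in (5) gives $1-P_c\le C(1+H_{1/2})^2/M$, whereas (2) gives $e^{H_{1/2}}/(M+1)$.

For planar graphs, $\tau=\Theta(w+1)$. Such a graph has a $t\times t$ grid minor with $t\ge c(w+1)$ [12]. The $t$ sets formed by row $j$ together with column $j$ touch pairwise, and they have load at most one at weight $1/2$.

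Treewidth is not the right quantity in general. A random cubic graph has treewidth $\Theta(N)$, but Proposition 1 gives $\tau\le2\sqrt N$. This is the correct order, since the graph has a complete minor of order $\Omega(\sqrt N)$ with high probability [13]. More generally, $O(\sqrt N H_0)$ queries identify the labeling for any model on any graph with $O(N)$ edges.

For the complete graph, $\tau=N$ and our upper bounds are vacuous. This case includes the stochastic block model, in which absent edges also carry information.

## Appendix A: Proof of Theorem 1

Every nonempty $R\subseteq\mathcal N$ contains a nonempty *separator* of at most $w+1$ items whose removal leaves two mutually nonadjacent parts, each of size at most $2|R|/3$ [14]. Apply this recursively, starting from $\mathcal N$, and call $\mathcal N$ and all nonempty parts *regions*. The separators partition $\mathcal N$, so there are at most $N$ regions. Each item lies in at most $D=1+\log_{3/2}N$ of them.

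Let $A(n)$ be the union of the separators of all regions containing $n$. Then $n\in A(n)$ and $|A(n)|\le b:=(w+1)D$. Let $A_R$ be the union of the separators of all regions strictly containing $R$. It contains all outside neighbors of $R$, and $A_R\subseteq A(n)$ for $n\in R$.

**Lemma 1.** Suppose that a deterministic procedure making $M\ge1$ queries errs with probability $\epsilon\le1/5$. For $\eta\in(0,1]$, we have $\mathbb P(T(\eta)\le m)\ge1/4$, where
$$m=\left\lceil C\big(bM\log|\mathcal L|+bDM\log(2N/\eta)+\epsilon/\eta\big)\right\rceil.$$

*Proof:* Let $S$ be the set queried by the procedure, and put $S^+=\bigcup_{n\in S}A(n)$. The items outside $S^+$ are partitioned by the family $\mathcal R$ of maximal regions disjoint from $S$, and $|\mathcal R|\le2DM$. Given $S^+$ and its labels, the vectors $\mathbf L_R$, $R\in\mathcal R$, are independent with laws $f(\cdot\,|\mathbf L_{A_R})$.

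Let $\delta$ be the error probability of the procedure under this conditioning. Let $\Omega$ be the event that $\delta\le2\epsilon$ and the procedure is correct. Markov's inequality gives $\mathbb P(\Omega)\ge\frac12\cdot\frac35=0.3$. Put $o_R=1/f(\mathbf L_R|\mathbf L_{A_R})-1$. On $\Omega$,
$$\sum_{R\in\mathcal R}o_R\le\prod_{R\in\mathcal R}(1+o_R)-1=\frac{\delta}{1-\delta}\le4\epsilon<1.\tag{7}$$

We divide the first $\min\{m,T(\eta)\}$ steps of uncertainty sampling into three types.

**Type 1: $\theta_t\ge1/(200b)$.** Every answer has probability at most $1-\theta_t$, so $f_{t+1}(\mathbf L)\ge e^{\theta_t}f_t(\mathbf L)$. The procedure has at most $|\mathcal L|^M$ outputs, so the event $\Omega\cap\{f(\mathbf L)<|\mathcal L|^{-M}/100\}$ has probability at most $0.01$. On the rest of $\Omega$, there are at most $200b\log(100|\mathcal L|^M)$ steps of this type.

**Type 2: $\theta_t<1/(200b)$, and $\mathbf L$ differs from $\mathbf z_t$ on $A(n_t)$.** Each step is of this type with probability at most $1/200$. There are thus at most $m/2$ such steps, except with probability $0.01$.

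**Type 3: all other steps.** At most $bM$ of these query an item of $S^+$. To count the others, fix a region $R$ and condition on an event $F=\{\mathbf L_{A_R}=\mathbf y,\ \mathbf L_R=\mathbf x\}$ on which $o_R\le1$. Define
$$X_t=\frac{f_t(\mathbf L_{A_R}\ne\mathbf y)}{f_t(F)},\qquad Y_t=\frac{f_t(\mathbf L_{A_R}=\mathbf y,\ \mathbf L_R\ne\mathbf x)}{f_t(F)}.$$
Given $F$, the odds $X_t$ form a nonnegative supermartingale. By the Markov property, $Y_t$ changes only at queries in $R$. It never increases, and $Y_0=o_R$.

Call step $t$ *marked* if $n_t\in R$, $\eta<\theta_t<1/(200b)$, and $\mathbf z_t$ agrees with $(\mathbf y,\mathbf x)$ on $A_R\cup\{n_t\}$. Every step of Type 3 in $R$ is marked. At a marked step the answer is determined by $F$, and $X_t+Y_t$ decreases by $\Delta=\theta_t/f_t(F)>\eta$. At such a step $X_t\le b\Delta$. Also $f_t(F)\ge0.995/(1+Y_t)$, so $X_t\le1$.

At most $2o_R/\eta$ marked steps decrease $Y_t$ by $\Delta/2$ or more. At each remaining marked step,
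$$X_t\ge\eta/2\qquad\text{and}\qquad X_{t+1}\le e^{-1/(2b)}X_t .$$
Whether a step is of this last kind is known before its answer. Let $k_t$ count such steps before time $t$. From the first of them onward, $X_te^{k_t/(2b)}$ is a nonnegative supermartingale with initial value at most one. By the maximal inequality, it exceeds $100N$ with probability at most $1/(100N)$. If it does not, there are at most $1+2b\log(200N/\eta)$ such steps.

Now average over $F$, take a union bound over all regions, and use (7). On $\Omega$, except with probability $0.01$, the number of steps of Type 3 is at most
$$bM+8\epsilon/\eta+2DM\big(1+2b\log(200N/\eta)\big).$$

For large $C$, the three counts sum to less than $m$ with probability at least $0.27$. In that case $T(\eta)<m$. ∎

To prove the theorem, assume $M\le N$ and call the given policy the *reference*. Run uncertainty sampling for $J=\lceil\log_{4/3}(1/\epsilon)\rceil$ consecutive windows. Let $\epsilon_j$ be the conditional probability, at the start of window $j$, that the reference would err on $\mathbf L$. These variables form a martingale with mean at most $\epsilon$. Put
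$$\eta_j=\frac{\epsilon_j+\epsilon}{2JM}.$$
Take windows of length $C(w+1)M\log^3(N|\mathcal L|/\epsilon)$. If $\epsilon_j\le1/5$, Lemma 1 applied to the current posterior shows that $\theta_t\le\eta_j$ occurs in window $j$ with conditional probability at least $1/4$.

At the first such time, simulate the reference on $\mathbf z_t$ and return its output. This estimate can be wrong only in the following cases.

- Some $\epsilon_j$ exceeds $1/5$. This has probability at most $5\epsilon$.
- No $\epsilon_j$ exceeds $1/5$, but all windows fail. This has probability at most $(3/4)^J\le\epsilon$.
- One of the simulated answers is wrong. This has probability at most $\sum_jM\,\mathbb E[\eta_j]\le\epsilon$.
- The reference errs on $\mathbf L$. This has probability at most $\epsilon$.

The MAP estimate after all $J$ windows is at least as accurate. ∎

## Appendix B: Proof of Proposition 1

The inequality $\mathrm{had}_f\le\tau$ follows from the definitions. Taking singletons also shows that every clique has at most $\tau$ items.

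Fix a packing of load at most one. Put $d=\min_a\sum_{b\sim a}y_b$ and $Y=\sum_ay_a$, so that $d\le Y\le N$.

Root a tree decomposition of width $w$. The bags meeting any one set $B_a$ form a subtree. Choose $a$ so that the top bag of its subtree is as deep as possible. A set touching $B_a$ shares a bag with it, and by the choice of $a$ it must also meet that top bag. Hence $d\le w+1$.

Each touching pair shares an item or is joined by an edge. Therefore
$$d^2\le dY\le\sum_{a}\sum_{b\sim a}y_ay_b\le N+2|\mathcal E|.$$

The last bound follows from the next lemma, by giving each of its sets weight $1/r$. Random sampling was used to obtain small touching families in [15].

**Lemma 2.** There are $t\ge1$ pairwise touching connected sets, with no item in more than $r$ of them, such that $r\le C\log3N$ and $c\tau/\sqrt\Lambda\le t/r\le\tau$.

*Proof:* Choose the packing with $d\ge\tau/2$, and put $s=\lceil\log3N\rceil$ and $r=8s$. Independently take a Poisson number of copies of each $B_a$, with mean $sy_a$. Let $X$ be the number of copies and $P$ the number of touching pairs of distinct copies. Then $\mathbb EX=sY$ and $\mathbb EP\ge s^2dY/2$.

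Let $F$ be the event that some item lies in more than $r$ copies. The Poisson tail bound gives $\mathbb P(F)\le Ne^{-9s}$. Since $P\le X^2/2$ and $\mathbb EX^4\le15(sN)^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E[P;F]\le s^2/32\le s^2dY/8.$$
Thus $\mathbb E[P-sdX/4;\,F^c]>0$. For some outcome outside $F$, the touching graph of the copies therefore has average degree at least $s\tau/4$.

By the theorem of Kostochka [16] and Thomason [17], a graph of average degree $\bar d\ge2$ has a complete minor of order at least $c\bar d/\sqrt{\log\bar d}$. This gives a complete minor of order $t\ge cs\tau/\sqrt\Lambda$, where we take $t=1$ if $s\tau<8$. For each branch set, take the union of its copies. These unions are connected and touch pairwise, and no item lies in more than $r$ of them. Finally, $t/r\le\mathrm{had}_f\le\tau$. ∎

## Appendix C: Proof of Theorem 2

We first write the posterior as a polymer model in the sense of [18]. Suppose that all uncertainties are at most $\theta$ and that $\tau\theta<1$. Let $\mathbf z$ be the vector of most likely individual labels. Every clique $Q$ satisfies $f(\mathbf L_Q=\mathbf z_Q)\ge1-\tau\theta>0$. Hence $\psi_Q(\mathbf z_Q)>0$ for all $Q$, and $f(\mathbf z)>0$.

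A *defect* $a$ is a connected set $B_a$ with labels that differ from $\mathbf z$ at each of its items. Let $\lambda_a$ be the factor by which $f(\mathbf z)$ changes when these labels are substituted. We keep only the defects with $\lambda_a>0$.

The components of $\{n:\ell_n\ne z_n\}$ identify a labeling $\boldsymbol\ell$ with a family $\mathcal D(\boldsymbol\ell)$ of pairwise nontouching defects, and every such family arises in this way. A clique meets at most one component, so
$$f(\boldsymbol\ell)=f(\mathbf z)\prod_{a\in\mathcal D(\boldsymbol\ell)}\lambda_a.\tag{8}$$
Consequently,
$$\rho_a:=\mathbb P(a\in\mathcal D(\mathbf L))=\lambda_a\,\mathbb P(\text{no member of }\mathcal D(\mathbf L)\text{ touches }a).\tag{9}$$
The total $\rho$-weight of the defects containing $n$ is $\mathbb P(L_n\ne z_n)$. Thus $\rho$ has load at most $\theta$, and $0<\rho_a\le\min\{\lambda_a,\theta\}$.

**Part (b).** Suppose that the largest uncertainty is $\theta<1/(\tau+1)$. There is at least one defect, and all $\lambda_a$ equal one. By Definition 3, some $a$ has $\sum_{b\sim a}\rho_b\le\tau\theta$. Then (9) gives $\theta\ge\rho_a\ge1-\tau\theta$, a contradiction.

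**Part (a).** Put $g=\log(K\theta^\alpha)\ge1$. If $2K\theta>1$, then
$$g\le2K\theta+\log(1/\theta)\le2K\theta\log(e/\theta),$$
and (3) follows from $1-\max f\le H\le H_\alpha$. We may therefore assume that $2K\theta\le1$ and that $f$ is not a point mass.

We construct a random labeling $\mathbf L'$ in which each defect has the larger probability
$$p_a=\frac{\rho_a}{2K\theta}\ge\rho_a .$$
The construction combines an ordering used in fractional local-ratio arguments [19] with a rounding rule used in contention resolution [20].

The weights $p_a$ have load at most $1/(2\tau)$. Repeatedly remove a defect supplied by Definition 3 and place it last among those remaining. This orders the defects so that
$$\sum_{b\le a,\ b\sim a}p_b\le\frac12\qquad\text{for every }a.$$
Go through the defects in this order. Let $u_a$ be the probability that no previously selected defect touches $a$. If none does, select $a$ with probability $p_a/u_a$. By induction and the union bound, $u_a\ge1/2\ge p_a$, and $a$ is selected with probability exactly $p_a$. The chain rule gives
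$$H(\mathbf L')=\sum_au_a\,h(p_a/u_a)\ge\sum_ap_a\log\frac1{2p_a}.$$

The Gibbs variational inequality and (8) give
$$(1-\alpha)H_\alpha\ge H(\mathbf L')+\alpha\log f(\mathbf z)+\alpha\sum_ap_a\log\lambda_a .$$
By (8) again, $H=-\log f(\mathbf z)-\sum_a\rho_a\log\lambda_a$. Add $\alpha H$ to the last display and use $H\le H_\alpha$ to obtain
$$H_\alpha\ge\sum_ap_a\log\frac1{2p_a}+\alpha\sum_a(p_a-\rho_a)\log\lambda_a .$$
Since $\lambda_a\ge\rho_a$ and $\rho_a\le1$, we have $(p_a-\rho_a)\log\lambda_a\ge p_a\log\rho_a$. Substituting the value of $p_a$ yields
$$2K\theta H_\alpha\ge\sum_a\rho_a\left[g+(1-\alpha)\log\frac{\theta}{\rho_a}\right].\tag{10}$$

Each bracket is at least one, and $1-f(\mathbf z)\le\sum_a\rho_a$. This proves the first bound in (3).

For the second bound, the indicators of the defects determine $\mathbf L$, so
$$H\le\sum_ah(\rho_a)\le\sum_a\rho_a\left[\log\frac e\theta+\log\frac\theta{\rho_a}\right].$$
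As $K\le1/\theta$, we have $g\le(1-\alpha)\log(e/\theta)$. Each bracket here is therefore at most $\log(e/\theta)/g$ times the corresponding bracket in (10). ∎

## Appendix D: Proof of Theorem 3

The posteriors $f_t$ form a martingale, and both $\sum f^\alpha$ and $H_\alpha(f)$ are concave in $f$. Hence, for every bounded stopping time $\sigma$ and every $x\ge0$,
$$\mathbb E[H_\alpha(f_\sigma)]\le H_\alpha,\qquad \mathbb P\big(H_\alpha(f_\sigma)>H_\alpha+x\big)\le e^{-(1-\alpha)x}.\tag{11}$$
Write $\tilde\tau=\tau\log\log(16\tau)$.

**Part (a).** Let $\theta\in(0,1]$. Before time $T(\theta/2)$, each queried label has conditional entropy at least
$$h(\theta/2)\ge\frac\theta3\log\frac e\theta .$$
By the chain rule, the expected sum of these entropies after time $T(\theta)$ is at most $\mathbb E[H(f_{T(\theta)})]$. Applying Theorem 2(a) to $f_{T(\theta)}$ and then using (11), we get
$$\mathbb E[T(\theta/2)-T(\theta)]\le\frac{6H_\alpha K(\theta)}{\log(K(\theta)\theta^\alpha)}.\tag{12}$$

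Since $T(1)=0$, it suffices to sum (12) over $\theta=2^{-j}>\eta$, $j\ge0$. The terms with $K(\theta)=e\theta^{-\alpha}$ contribute at most
$$\frac{6eH_\alpha\eta^{-\alpha}}{1-2^{-\alpha}}\le\frac{33}{\alpha}H_\alpha\eta^{-\alpha}.$$
Other terms occur only if $\tau>e$. They have $K(\theta)=\tau$, and their denominators form an arithmetic progression in $[1,\log\tau]$ with step $\alpha\log2$. They contribute at most
$$6H_\alpha\tau\left(1+\frac{\log\log\tau}{\alpha\log2}\right)\le\frac{15}{\alpha}H_\alpha\tilde\tau .$$
This proves (4). The error bound follows from the first inequalities in (3) and (11).

**Part (b).** Fix $\eta\in(0,1)$, to be chosen below. For $0\le k\le J=\lceil\log_2(1/\eta)\rceil$, put
$$\eta_k=\min\{1,2^k\eta\},\qquad V_k=V+\frac{k\log16}{1-\alpha},\qquad m_k=\left\lceil\frac{264}{\alpha}V_k(\tilde\tau+\eta_k^{-\alpha})\right\rceil.$$
Divide time into consecutive windows of lengths $m_0,\dots,m_J$, and let $t_k$ be the start of window $k$. For the analysis, stop in window $k$ as soon as $\theta_t\le\eta_k$. Since $\eta_J=1$, we always stop.

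Let $R_k$ be the event that window $k$ is reached. If $H_\alpha(f_{t_k})\le V_k$, then (4) and Markov's inequality show that this window fails with conditional probability at most $1/8$. By (11),
$$\mathbb P(R_{k+1})\le\mathbb P(R_k)/8+16^{-k},$$
and so $\mathbb P(R_k)\le17\cdot8^{-k}$. Integrating the tail bound in (11) gives
$$\mathbb E[H_\alpha(f_{t_k});R_k]\le V_k\,\mathbb P(R_k)+\frac{16^{-k}}{1-\alpha}\le C_\alpha V(k+1)8^{-k}.$$

Use (3), optional stopping within each window, and $K(\eta_k)\le K(\eta)$. The MAP error at the stopping time is then at most
$$\sum_k2K(\eta)\,2^k\eta\;\mathbb E[H_\alpha(f_{t_k});R_k]\le C_\alpha VK(\eta)\,\eta.\tag{13}$$
The error on any single item is at most $\sum_k\eta_k\mathbb P(R_k)\le C\eta$.

The total length of the windows is at most
$$A_\alpha V\left(\tilde\tau\log^2(2/\eta)+\eta^{-\alpha}\right)$$
for some constant $A_\alpha$. Define $\eta$ by $\eta^{-\alpha}=M/(2A_\alpha V)$. If $M\ge C_\alpha V\tau\log^3(2\tau)$ with $C_\alpha$ large enough, then $\eta^{-\alpha}$ exceeds both $\tau$ and $\tilde\tau\log^2(2/\eta)$. The windows therefore fit within the budget, and $K(\eta)=e\eta^{-\alpha}$. Substitution gives both claims at the stopping time. Using the remaining queries cannot increase either Bayes error.

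**Part (c).** The uniform distribution on the support of $f_t$ also has the form (1): replace each factor by the indicator that it is positive, and normalize. Query an item of largest uncertainty under this distribution. By Theorem 2(b), every answer leaves at most a fraction $1-1/(\tau+1)$ of the support. One labeling remains after at most $(\tau+1)H_0$ queries. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Let each label equal one with probability $p=((1-\alpha)U/(2M))^{1/\alpha}\le1/2$. Then $H_\alpha\le2Mp^\alpha/(1-\alpha)=U$. At least $M$ labels remain unqueried, and they keep their joint law. Hence $1-P_c\ge1-e^{-Mp}$. Some fixed item is unqueried with probability at least $1/2$, so it is misclassified with probability at least $p/2$.

**Part (b).** Take the sets $B_1,\dots,B_t$ of Lemma 2. The label of an item is either zero or the name of one of the sets containing it, so $r+1$ symbols suffice. Impose the following constraint on each edge, in both directions: if one endpoint is labeled $B_j$, then the other is labeled $B_j$ when it belongs to $B_j$, and zero when it does not.

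By connectedness, one item labeled $B_j$ forces all of $B_j$ to carry that label. We then call $B_j$ *active*. Since the sets touch pairwise, at most one is active. There are thus exactly $t+1$ valid labelings.

Use a factor at one item of each set to give that set weight $1/(kt)$ when it is active, and take $k$ independent copies of the resulting distribution. Then
$$H_0=k\log(t+1)\le Ck\Lambda,\qquad f(\mathbf 0)=(1+1/k)^{-k}\ge1/e,$$
and $\mathbf 0$ is a most likely labeling.

Consider a deterministic policy with $M\le kt/(2r)$. When all answers are zero, its queries meet at most $kt/2$ of the $kt$ sets. Each of the other sets, if it alone is active, produces the same answers. The error probability is therefore at least $f(\mathbf 0)/2>1/6$. It follows that
$$M^*(1/6)>\frac{kt}{2r}\ge\frac{c\,\tau H_0}{\Lambda^{3/2}}.\qquad∎$$

## Appendix F: Proof of Corollary 1

Part (a) follows from Theorem 3(b) and $\tau\le w+1$.

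For part (b), draw $t$ lines in general position in the plane. Place a vertex at each crossing, and one inside each segment or ray into which the crossings cut the lines. Join each crossing vertex to the four vertices around it, and join these four cyclically. The resulting graph $P_t$ is planar.

For binary labels $\mathbf x$, define the energy
$$\Phi(\mathbf x)=\sum(x_v-x_a-x_b)^2,$$
summed over crossings $v$ and cyclically consecutive neighbors $a,b$ of $v$. This is a quadratic polynomial whose mixed terms lie on edges of $P_t$. Zero energy forces opposite neighbors of a crossing to agree, and forbids two consecutive neighbors from both being one. The minimizers are therefore the zero vector and the indicators of the $t$ lines. Each vertex equals one in at most two minimizers.

Every planar graph is a minor of all graphs of sufficiently large treewidth [21]. Hence some $G\in\mathcal G$ has a $P_t$ minor. Transfer each linear term of $\Phi$ to an item of the corresponding branch set, and each mixed term to an edge between the corresponding branch sets. Add large penalties for disagreement along edges inside a branch set, and for nonzero labels outside all branch sets. The new energy $\Phi'$ is pairwise on $G$. It has $t+1$ minimizers, and each item equals one in at most two of them.

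Let $f\propto e^{-\beta\Phi'}$. As $\beta\to\infty$, this posterior tends to the uniform distribution on the minimizers, and $H_\alpha\to\log(t+1)$. Under the limit distribution, $M$ zero answers eliminate at most $2M$ labelings, and only one of the others can be output. Every policy thus has
$$P_c\le\frac{2M+1}{t+1}+o(1),$$
uniformly over policies as $\beta\to\infty$. Taking first $t$ and then $\beta$ large gives $M^*(1/2)\ge e^{H_\alpha}/5$. ∎
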